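# Strategically Knowing How in First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowing how to reach a goal requires a strategy that terminates, and first-order modal logics that express termination are usually not axiomatizable. We show that the strategy semantics of Fervari, Herzig, Li and Wang is an exception. We assume constant domains, finitely many rigid predicates described by a background theory $T$, and no bound on the number of actions or outcomes. First, their axioms, together with the usual quantifier axioms and two schemas for rigid formulas, are strongly complete over every $T$. Second, we add recursive goals: nested least and greatest fixed points with object parameters, in which every recursive call follows an action. The resulting logic has a finitary, sound and strongly complete proof system over $T$ if and only if every completion of $T$ is $\omega$-categorical. Over a complete theory that is not $\omega$-categorical, knowing how with intermediate constraints is already non-compact and has a $\Pi^1_1$-hard validity problem.

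## 1 Introduction

Much of what an agent knows how to do concerns objects. She may know how to dial any number, or how to find out who holds a key. The classical theories of knowing how in AI were therefore written with quantifiers [McCarthy and Hayes, 1969; Moore, 1985; Lespérance et al., 2000]. The complete logics of knowing how developed more recently are propositional. This paper asks when quantifiers and completeness can be had together.

**Example 1.1.** An agent does not know the combination of a safe, but she can phone its owner. She knows how to find out the combination: $\mathit{Kh}\,\exists x\,K\,\mathit{comb}(x)$. There is no particular combination that she can make sure to be told, so $\exists x\,\mathit{Kh}\,K\,\mathit{comb}(x)$ is false.

Suppose next that each safe holds either a jewel or a note on how to open another safe. Write $S\phi$ for "some single action is known to make sure $\phi$". Knowing how to get the jewel, starting from an open safe $x$, is the least solution of
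$$\mathit{Get}(x)\;=\;K\,\mathit{jewel}(x)\lor\exists y\,\big(K\,\mathit{note}(x,y)\land S\,\mathit{Get}(y)\big).$$
Taking the least solution says that the search has to end.

Can reasoning of this kind be axiomatized? Following Wang's proposal to treat knowing how as a single modality [Wang, 2018], Fervari et al. [2017] interpreted $\mathit{Kh}$ by terminating uniform strategies and gave a strongly complete propositional system. Related propositional systems cover intermediate constraints [Li and Wang, 2017], several agents [Li and Wang, 2021], and groups [Naumov and Tao, 2018; Liu and Wang, 2025].

Fervari et al. observe that their language does not fully express termination. With quantifiers, one expects termination to define the natural numbers. Indeed, first-order dynamic logic, temporal logic and common knowledge logic are not recursively axiomatizable [Harel et al., 2000; Wolter and Zakharyaschev, 2002; Wolter, 2000]. The usual remedy allows at most one free variable under a fixed-point modality, and in temporal logic even this fails once equality is present [Wolter and Zakharyaschev, 2002]. First-order game logic has relative completeness theorems [Abou El Wafa and Platzer, 2022]. Absolute completeness is known for first-order neighbourhood logics without fixed points [Arló-Costa and Pacuit, 2006].

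We keep the strategies and executions of Fervari et al. and extend their setting in three ways:

- There are several agents, equality, and unrestricted quantification into $K$ and $\mathit{Kh}$ over a constant domain.
- Finitely many predicates are *rigid*: they are the same at all worlds, and may be constrained by a background theory $T$.
- Goals may be defined by nested least and greatest fixed points with parameters, provided that an action precedes each recursive call.

Our results are the following:

- With $K$ and plain $\mathit{Kh}$ only, a simple extension of the propositional system is strongly complete over every $T$ (Theorem 4.4).
- With recursive goals, one fixed finitary system is strongly complete over $T$ exactly when every completion of $T$ is $\omega$-categorical. This is also exactly when the logic is compact (Theorem 4.9). The condition covers pure equality, unary rigid predicates and dense linear orders.
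- If $T$ is complete and not $\omega$-categorical, validity is $\Pi^1_1$-hard already for knowing how with intermediate constraints (Theorem 4.8).
- The positive results need actions with infinitely many outcomes. Without them, even plain $\mathit{Kh}$ gives $\Pi^1_1$-hardness (Proposition 4.10).

We start from a known feature of monotone modal logic: a successor state only has to serve one box formula and one diamond formula [Vardi, 1989]. Hausmann and Schröder [2020] use it in satisfiability games for the propositional alternation-free monotone $\mu$-calculus. Lismont and Mongin [2003] showed that propositional monotone logics of common belief can be compact. Our trace condition follows Niwiński and Walukiewicz [1996]. What we add is that, with quantifiers, only two goals and the rigid type of their parameters need to survive an action. Finitely many types then give a finite game, while infinitely many types can always be used to count.

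Section 2 defines the languages and their semantics. Section 3 gives the proof systems and proves soundness. Section 4 proves the completeness and incompleteness results, and Section 5 lists open questions.

## 2 Language and Semantics

Fix a finite non-empty set of agents and a finite set $R$ of *rigid* predicate symbols, including equality. Fix also a countably infinite supply of *flexible* predicate symbols of each arity. The only terms are variables.

A *rigid formula* is a first-order formula over $R$. A *background theory* is a set of rigid sentences, and its *completions* are its complete consistent extensions over $R$. "Countable" includes finite. A complete theory is *$\omega$-categorical* if it has exactly one countable model up to isomorphism, and a structure is called $\omega$-categorical if its theory is.

**Definition 2.1 (Languages).** The language $\mathcal L_K$ is given by
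$$\phi::=\top\mid P(\bar x)\mid\neg\phi\mid(\phi\land\phi)\mid\forall x\,\phi\mid K_i\phi,$$
where $P$ is rigid or flexible. The language $\mathcal L_{Kh}$ adds $\mathit{Kh}_i\phi$. The language $\mathcal L_U$ adds instead $\mathit{Kh}_i(\chi,\phi)$, read "$i$ knows how to achieve $\phi$ while maintaining $\chi$". We identify $\mathit{Kh}_i\phi$ with $\mathit{Kh}_i(\top,\phi)$, and write $\hat K_i$ for $\neg K_i\neg$ and $\Diamond\phi$ for $\bigvee_i\hat K_i\phi$.

**Definition 2.2 (Models).** A *static model* consists of:

- an $R$-structure $\mathfrak B$, in which equality is identity;
- a non-empty set $W$ of worlds, with an equivalence relation $\sim_i$ for each agent $i$;
- for each world, an interpretation of the flexible predicates on the domain of $\mathfrak B$.

A *model* also has a set $\mathrm{ACT}_i$ of actions for each agent, and a relation $\xrightarrow{a}$ on $W$ for each action $a$. We say that it is a model *over* $\mathfrak B$, and a *$T$-model* if $\mathfrak B\models T$.

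An *$i$-class* is an equivalence class $[w]_i$ of $\sim_i$. An action $a\in\mathrm{ACT}_i$ is *available* at an $i$-class $C$ if every world of $C$ has an $a$-successor. Its *outcomes* at $C$ are the $i$-classes that contain such a successor.

**Definition 2.3 (Strategies and executions).** A *strategy* for $i$ is a partial function $\sigma$ on $i$-classes such that $\sigma(C)$ is available at $C$. A *complete execution* from $C_0$ is a maximal sequence $C_0C_1\cdots$ in which each $C_{n+1}$ is an outcome of $\sigma(C_n)$ at $C_n$. If it is finite, its last class is its *leaf*. Its other classes are *inner nodes*.

**Definition 2.4 (Semantics).** Atoms, connectives and quantifiers are interpreted as usual. We write $[\![\phi(\bar a)]\!]$ for the set of worlds where $\phi$ holds of the objects $\bar a$, and often suppress $\bar a$.

- $w\in[\![K_i\phi]\!]$ iff $[w]_i\subseteq[\![\phi]\!]$.
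- $w\in[\![\mathit{Kh}_i(\chi,\phi)]\!]$ iff $i$ has a strategy whose complete executions from $[w]_i$ are all finite, with leaves included in $[\![\phi]\!]$ and inner nodes included in $[\![\chi]\!]$.

For $\chi=\top$ this is the clause of Fervari et al. For $Z\subseteq W$, put
$$S_iZ=\{w\mid\text{some action available at }[w]_i\text{ has all its outcomes included in }Z\},$$
$$\hat S_iZ=\{w\mid\text{every action available at }[w]_i\text{ has an outcome that meets }Z\}.$$
These operators are monotone and dual, and their values are unions of $i$-classes. The next proposition is the familiar fixed-point description of strong planning [Cimatti et al., 2003].

**Proposition 2.5.** *$[\![\mathit{Kh}_i(\chi,\phi)]\!]$ is the least fixed point of $Z\mapsto[\![K_i\phi]\!]\cup([\![K_i\chi]\!]\cap S_iZ)$.*

*Proof.* The least fixed point $Z$ is a union of $i$-classes, each of which enters at some ordinal stage. A class in $Z$ that is not included in $[\![\phi]\!]$ is included in $[\![\chi]\!]$, and has an available action whose outcomes all enter earlier. Choosing one such action for each of these classes gives a witnessing strategy for every world of $Z$.

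Conversely, let $\sigma$ be a witness at $w\notin Z$. A class outside $Z$ that $\sigma$ reaches from $[w]_i$ cannot be a leaf. So it is included in $[\![\chi]\!]$, and the action chosen there has an outcome outside $Z$. Repeating this yields an infinite execution, a contradiction. ∎

**Definition 2.6 (Recursive goals).** A *goal system* is a finite list of equations
$$X_1(\bar x_1)=_{\eta_1}\delta_1,\quad\dots,\quad X_n(\bar x_n)=_{\eta_n}\delta_n,\qquad\eta_k\in\{\mu,\nu\}.$$
Each *body* $\delta_k$ has its free variables among $\bar x_k$. It is built with $\land,\lor,\forall,\exists,K_i,\hat K_i$ from $\top$, $\bot$, literals $P(\bar y)$ and $\neg P(\bar y)$, and *step atoms* $S_iX_l(\bar y)$ and $\hat S_iX_l(\bar y)$.

A *goal* $X$ is a system together with one of its equations, whose body we denote by $\delta_X$. The *dual* goal $\overline X$ is obtained by negating all literals in the system and exchanging $\top/\bot$, $\land/\lor$, $\forall/\exists$, $K_i/\hat K_i$, $S_i/\hat S_i$ and $\mu/\nu$. Thus $\overline{\overline X}=X$. We write $\mathsf{Top}$ for the goal of the system $X=_\nu\top$.

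An infinite sequence of goals is *bad* if its members belong to one system and, among the equations that occur infinitely often, the earliest in the list is marked $\mu$.

**Definition 2.7 (Semantics of goals).** Given a model, an *obligation* is a triple $(X,w,\bar a)$ consisting of a goal, a world and a tuple of arguments. For a set $F$ of obligations, let $F_{Y,\bar b}=\{u\mid(Y,u,\bar b)\in F\}$. We say that $F$ *supports* $(X,w,\bar a)$ if $\delta_X(\bar a)$ is true at $w$ when $S_jY(\bar b)$ and $\hat S_jY(\bar b)$ denote $S_jF_{Y,\bar b}$ and $\hat S_jF_{Y,\bar b}$.

In the *evaluation game*, Verifier answers an obligation with a supporting set of obligations for goals of the same system. Falsifier picks a member, and play continues from there. A player who cannot move loses. Falsifier wins an infinite play iff its sequence of goals is bad. We put $w\in[\![X(\bar a)]\!]$ iff Verifier has a winning strategy from $(X,w,\bar a)$.

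This is the standard parity game for systems of monotone equations. The sets $[\![X(\bar a)]\!]$ form the nested fixed-point solution, with the first equation outermost [Baldan et al., 2019]. Duality of fixed points and positional determinacy [Zielonka, 1998] give:

- **(G1)** $[\![\overline X(\bar a)]\!]=W\setminus[\![X(\bar a)]\!]$.
- **(G2)** Verifier has a single positional strategy that wins from every obligation she can win.

**Definition 2.8.** The language $\mathcal L_\mu$ extends $\mathcal L_K$ with an atom $S_iX(\bar x)$ for every agent $i$ and goal $X$, where $[\![S_iX(\bar a)]\!]=S_i[\![X(\bar a)]\!]$. In $\mathcal L_\mu$, $\hat S_iX(\bar x)$ abbreviates $\neg S_i\overline X(\bar x)$.

By (G1), $\hat S_iX(\bar a)$ denotes $\hat S_i[\![X(\bar a)]\!]$. Hence $\delta_X$, read as an $\mathcal L_\mu$-formula, defines $X$.

The language $\mathcal L_U$ translates effectively into $\mathcal L_\mu$. Given $\chi,\phi\in\mathcal L_\mu$ with free variables $\bar x$, push their negations inwards and concatenate the systems that occur. Then put in front the equation
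$$Y(\bar x)=_\mu K_i\phi\lor(K_i\chi\land S_iY(\bar x)).$$
By Proposition 2.5, $\delta_Y$ is equivalent to $\mathit{Kh}_i(\chi,\phi)$. The language also expresses the goal in Example 1.1, and maintenance goals such as $Y=_\nu K_i\chi\land S_iY$.

For sentences, $\Gamma\models\phi$ means that $\phi$ holds at every world of every model at which $\Gamma$ holds. A language is *compact over $T$* if a set of its sentences is satisfiable in a $T$-model whenever all its finite subsets are.

## 3 Axiomatization

### 3.1 The proof systems

The base system $\mathbb{QS}5$ has the rules of modus ponens, generalization and necessitation for each $K_i$. Its axioms are all instances, in the language at hand, of the following.

| Name | Axioms |
|---|---|
| FO | the axioms of first-order logic with equality |
| S5 | distribution, T, 4 and 5 for each $K_i$ |
| BF | $\forall x\,K_i\phi\to K_i\forall x\,\phi$ |
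| AxRig | $\rho\to K_i\rho$, for rigid $\rho$ |

The system $\mathbb{QKH}$ for $\mathcal L_{Kh}$ adds the principles below. All except AxRigKh come from Fervari et al. [2017].

| Name | Axiom or rule |
|---|---|
| AxKtoKh | $K_i\phi\to\mathit{Kh}_i\phi$ |
| AxKhtoKhK | $\mathit{Kh}_i\phi\to\mathit{Kh}_iK_i\phi$ |
| AxKhtoKKh | $\mathit{Kh}_i\phi\to K_i\mathit{Kh}_i\phi$ |
| AxKhKh | $\mathit{Kh}_i\mathit{Kh}_i\phi\to\mathit{Kh}_i\phi$ |
| AxKhbot | $\neg\mathit{Kh}_i\bot$ |
| AxRigKh | $\rho\land\mathit{Kh}_i\phi\to\mathit{Kh}_i(\rho\land\phi)$, for rigid $\rho$ |
| MONOKh | from $\phi\to\psi$ infer $\mathit{Kh}_i\phi\to\mathit{Kh}_i\psi$ |

The system $\mathbb{QKH}_\mu$ for $\mathcal L_\mu$ extends $\mathbb{QS}5$ with the two axioms
$$\text{AxStepK: }\ S_iX(\bar x)\to K_iS_iX(\bar x),\qquad\text{AxTop: }\ \hat S_i\mathsf{Top},$$
and one rule, LOOP, which needs some preparation.

**Definition 3.1 (Loop graphs).** A *conflict* is a tuple $p=(i,X^0,X^1,\rho)$ consisting of an agent, two goals and a rigid formula $\rho(\bar x^0,\bar x^1)$. Here $\bar x^0,\bar x^1$ are disjoint tuples of distinct variables matching the arities of $X^0,X^1$. We call $0$ and $1$ its *sides*.

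A *loop graph* is a finite directed multigraph whose nodes are labelled by conflicts and whose edges are labelled by functions $g:\{0,1\}\to\{0,1\}$. A *trace* on an infinite path $v_0\xrightarrow{g_0}v_1\xrightarrow{g_1}\cdots$ is a sequence of sides $s_0s_1\cdots$ with $g_n(s_{n+1})=s_n$. The trace is *bad* if the goals at side $s_n$ of $v_n$ form a bad sequence.

The label $g$ says that side $r$ of the target stems from side $g(r)$ of the source. To record such origins in formulas, we use distinct flexible predicates $A^s_{j,Y}$ and $B^s_{j,Y}$ that do not occur in the goal systems concerned. Let $\delta^s_X\in\mathcal L_K$ be $\delta_X$ with each $S_jY$ replaced by $A^s_{j,Y}$ and each $\hat S_jY$ by $B^s_{j,Y}$. For $p=(i,X^0,X^1,\rho)$, define
$$\mathit{start}(p)=\exists\bar x^0\bar x^1\big(\rho\land K_i\delta^0_{X^0}(\bar x^0)\land\delta^1_{X^1}(\bar x^1)\big),$$
$$\mathit{next}(g,p)=\exists\bar x^0\bar x^1\big(\rho\land\hat K_iA^{g(0)}_{i,X^0}(\bar x^0)\land\hat K_iB^{g(1)}_{i,X^1}(\bar x^1)\big).$$
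The last conjunct of $\mathit{next}(g,p)$ is omitted when $X^1=\mathsf{Top}$. We apply this notation to nodes through their labels.

**Rule LOOP.** Take a number $d$ and a loop graph in which every infinite path has a bad trace. From the premises
$$\mathit{start}(v)\to\Diamond^d\bigvee_{v\xrightarrow{g}v'}\mathit{next}(g,v')\qquad\text{(one for each node }v\text{)}$$
infer, for the label $(i,X^0,X^1,\rho)$ of any node,
$$\neg\big(\rho\land S_iX^0(\bar x^0)\land\hat S_iX^1(\bar x^1)\big).$$

The premises say that each conflict in the graph leads to another one. The side condition says that this cannot continue forever.

For example, let $X=_\mu S_iX$. Take one node $(i,X,\mathsf{Top},\top)$ with a self-loop labelled by the identity. The trace $00\cdots$ is bad, and the premise follows from $K_iA^0_{i,X}\to\hat K_iA^0_{i,X}$. With AxTop we obtain $\vdash\neg S_iX$.

The paths with a bad trace form an $\omega$-regular set, since a Büchi automaton can guess the trace. So the side condition is decidable, and both systems have recursively enumerable sets of theorems. We write $\Gamma\vdash\phi$ if $\vdash\bigwedge\Gamma_0\to\phi$ for some finite $\Gamma_0\subseteq\Gamma$. A system is *strongly complete over $T$* if, for sentences, $\Gamma\cup T\models\phi$ implies $\Gamma\cup T\vdash\phi$.

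### 3.2 Validity of LOOP

**Proposition 3.2.** *If the premises of LOOP are valid, then so is its conclusion.*

*Proof.* Suppose that the conclusion for a node $v_0$ fails in a model $\mathcal M$. Fix a strategy as in (G2), and let $F(o)$ be the set it chooses at a winning obligation $o$. All members of $F(o)$ are winning. Moreover, no sequence of winning obligations with $o_{n+1}\in F(o_n)$ has a bad sequence of goals.

A *realization* of a conflict $(i,X^0,X^1,\rho)$ consists of a world $u$ and tuples $\bar a^0,\bar a^1$ satisfying $\rho$, such that all members of
$$D^0=\{(X^0,u',\bar a^0)\mid u'\in[u]_i\}\quad\text{and}\quad D^1=\{(X^1,u,\bar a^1)\}\tag{1}$$
are winning. Since the conclusion fails, there are tuples satisfying the rigid formula of $v_0$ and an action whose outcomes are all included in $[\![X^0(\bar a^0)]\!]$, one of which meets $[\![X^1(\bar a^1)]\!]$. So $v_0$ has a realization.

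**Claim 3.2.1.** *Let $v$ have a realization with sets $D^0,D^1$. Then there are an edge $v\xrightarrow{g}v'$ and a realization of $v'$ with sets $E^0,E^1$ such that, for each side $r$ whose goal is not $\mathsf{Top}$, we have $E^r\subseteq F(o)$ for some $o\in D^{g(r)}$.*

*Proof of Claim 3.2.1.* Consider the static part of $\mathcal M$, and reinterpret the auxiliary predicates by
$$[\![A^s_{j,Y}(\bar b)]\!]=\bigcup_{o\in D^s}S_jF(o)_{Y,\bar b},\qquad[\![B^s_{j,Y}(\bar b)]\!]=\bigcup_{o\in D^s}\hat S_jF(o)_{Y,\bar b}.$$
Each $F(o)$ supports $o$, and step atoms occur only positively in bodies. Hence $\mathit{start}(v)$ is true at $u$. As the premise for $v$ is valid, $\mathit{next}(g,v')$ is true at some world $z$ for some edge $v\xrightarrow{g}v'$. Let $v'$ be labelled $(j,Y^0,Y^1,\rho')$, and let $\bar b^0,\bar b^1$ be the witnesses.

There is $o^0\in D^{g(0)}$ such that some action available at $[z]_j$ has all its outcomes included in $F(o^0)_{Y^0,\bar b^0}$. If $Y^1=\mathsf{Top}$, let $u'$ be any world in an outcome of this action. Otherwise there is $o^1\in D^{g(1)}$ with $z\in\hat S_jF(o^1)_{Y^1,\bar b^1}$. Then some outcome of this action contains a world $u'\in F(o^1)_{Y^1,\bar b^1}$. In both cases $u',\bar b^0,\bar b^1$ is the required realization. ∎

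Iterating the claim gives an infinite path with realizations $(D^0_n,D^1_n)$. This path has a bad trace $s_0s_1\cdots$, and a bad trace does not contain $\mathsf{Top}$. So there are $o_n\in D_n^{s_n}$ with $D_{n+1}^{s_{n+1}}\subseteq F(o_n)$. Then $o_{n+1}\in F(o_n)$ for all $n$, and the goals of the $o_n$ form a bad sequence. This is a contradiction. ∎

Rigid formulas have the same truth value at all worlds, which validates AxRig and AxRigKh. Once the values of the variables are fixed, the other principles for $\mathit{Kh}_i$ are those shown sound by Fervari et al. AxStepK holds because $S_iZ$ is a union of $i$-classes. AxTop holds because an available action has an outcome.

**Theorem 3.3 (Soundness).** *In both $\mathbb{QKH}$ and $\mathbb{QKH}_\mu$, $\Gamma\vdash\phi$ implies $\Gamma\models\phi$.*

## 4 Completeness and Incompleteness

A static model is *connected* if any two worlds are linked by a finite chain of epistemic relations. We use five classical results.

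- **(F1)** Every $\mathbb{QS}5$-consistent set of $\mathcal L_K$-formulas with finitely many free variables is satisfiable in a connected static model with countably many worlds and objects. This is completeness for constant domains [Hughes and Cresswell, 1996], whose proof is the same for several agents, followed by the Löwenheim–Skolem theorem. AxRig makes $R$ constant on a connected model.
- **(F2)** Every consistent first-order theory in a recursive vocabulary has a countable recursively saturated model. Let $\mathfrak B$ be countably infinite and recursively saturated, and let $\bar a$ be a finite tuple. Then every recursively enumerable theory in a recursive extension of the vocabulary of $(\mathfrak B,\bar a)$ that is consistent with $\mathrm{Th}(\mathfrak B,\bar a)$ holds in an expansion of $(\mathfrak B,\bar a)$ [Barwise and Schlipf, 1976; Kaye, 1991, Ch. 15].
- **(F3)** A complete theory is $\omega$-categorical iff it has finitely many $n$-types for each $n$. In that case the automorphism group of its countable model has finitely many orbits on $n$-tuples, and each orbit is defined by a formula (the Ryll-Nardzewski theorem; see [Hodges, 1993]).
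- **(F4)** In a two-player game on a finite graph with an $\omega$-regular winning condition, one player has a finite-memory winning strategy [Büchi and Landweber, 1969].
- **(F5)** Let $\Theta$ be a recursively enumerable theory in a finite vocabulary that has only infinite models. Then there is a sentence $\kappa$ with additional predicates such that the models of $\Theta$ are exactly the reducts of the models of $\kappa$ [Kleene, 1952; Craig and Vaught, 1958].

### 4.1 Plain knowing how

For each formula $\mathit{Kh}_i\psi$, introduce a new flexible predicate whose arguments are its free variables. Let $\phi^\circ$ be $\phi$ with its outermost $\mathit{Kh}$-subformulas replaced by these atoms. Let $\Lambda$ be the set of all $\theta^\circ$ such that $\theta$ is a sentence provable in $\mathbb{QKH}$.

If $\Delta$ is $\mathbb{QKH}$-consistent, then $\Delta^\circ\cup\Lambda$ is $\mathbb{QS}5$-consistent. Indeed, substituting the formulas back, with bound variables renamed where necessary, turns a $\mathbb{QS}5$-refutation into a $\mathbb{QKH}$-refutation. By necessitation, if $\Lambda$ holds at one world of a connected static model, then it holds at all of them.

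Fix a consistent set $\Gamma$ of sentences. By (F1), some static model satisfies $\Lambda$ everywhere and $\Gamma^\circ$ at a designated world. Regard it as a two-sorted first-order structure. By (F2) we may take it countable and recursively saturated. Its rigid part $\mathfrak B$ is then recursively saturated too.

Let $\mathcal N$ be the disjoint union of all static models over $\mathfrak B$ whose worlds are natural numbers and in which $\Lambda$ holds everywhere. Write $w\Vdash\phi(\bar a)$ if $\phi^\circ(\bar a)$ is true at $w$ in $\mathcal N$. Some world has $w\Vdash\Gamma$. By the equality axioms in $\Lambda$, the relation $\Vdash$ does not depend on the names of the free variables.

**Proposition 4.1.** *If $\theta(\bar x)\land\rho(\bar x)$ is consistent for every rigid $\rho$ true of $\bar a$, then $w\Vdash\theta(\bar a)$ for some $w$.*

*Proof.* By (F1), there is a countable static model over some $\mathfrak B'$ in which $\Lambda$ holds everywhere and $\theta^\circ(\bar a')$ holds somewhere, where $(\mathfrak B',\bar a')\equiv(\mathfrak B,\bar a)$. If $\mathfrak B$ is finite, these two structures are isomorphic and we are done.

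Otherwise, code the worlds injectively as objects, and give every flexible predicate a world argument. A recursively enumerable first-order theory then says that the new predicates describe a static model with $\Lambda$ true everywhere and $\theta^\circ(\bar a)$ true somewhere. We have just seen that this theory is consistent with $\mathrm{Th}(\mathfrak B,\bar a)$. By (F2), it holds in an expansion of $(\mathfrak B,\bar a)$. ∎

**Proposition 4.2.** *If $w\Vdash\mathit{Kh}_i\psi(\bar b)\land\neg\mathit{Kh}_i\phi(\bar a)$, then $u\Vdash K_i\psi(\bar b)\land\neg\mathit{Kh}_i\phi(\bar a)$ for some $u$.*

*Proof.* Take the free variables of $\phi$ and $\psi$ to be disjoint. If there is no such $u$, Proposition 4.1 gives a rigid $\rho$ true of $(\bar a,\bar b)$ with $\vdash\rho\land K_i\psi\to\mathit{Kh}_i\phi$. By MONOKh and AxKhKh,
$$\vdash\mathit{Kh}_i(\rho\land K_i\psi)\to\mathit{Kh}_i\phi.$$
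By AxKhtoKhK and AxRigKh, it follows that $\vdash\rho\land\mathit{Kh}_i\psi\to\mathit{Kh}_i\phi$. This theorem fails at $w$, a contradiction. ∎

We turn $\mathcal N$ into a model $\mathcal M$ by using formulas as actions, as in the canonical model of Fervari et al. For each formula $\psi$ and tuple $\bar b$, agent $i$ has an action that leads from every $w\Vdash\mathit{Kh}_i\psi(\bar b)$ to every $u\Vdash K_i\psi(\bar b)$.

**Lemma 4.3.** *For all $\phi\in\mathcal L_{Kh}$, we have $\mathcal M,w\models\phi(\bar a)$ iff $w\Vdash\phi(\bar a)$.*

*Proof.* We use induction on formulas, and only the case of $\mathit{Kh}_i\phi$ needs an argument. Let $Z=\{w\mid w\Vdash\mathit{Kh}_i\phi(\bar a)\}$, which is a union of $i$-classes by AxKhtoKKh. By the induction hypothesis, $[\![K_i\phi(\bar a)]\!]=\{u\mid u\Vdash K_i\phi(\bar a)\}$.

Let $w\in Z$. By AxKhbot and Proposition 4.2, some $u$ has $u\Vdash K_i\phi(\bar a)$. So the action for $\phi(\bar a)$ is available at $[w]_i$, and $w\in S_i[\![K_i\phi(\bar a)]\!]$. By Proposition 2.5, $\mathit{Kh}_i\phi(\bar a)$ is true at $w$.

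For the converse, Proposition 2.5 reduces the task to showing $[\![K_i\phi(\bar a)]\!]\cup S_iZ\subseteq Z$. The first set is included in $Z$ by AxKtoKh. Suppose that the action for $\psi(\bar b)$ witnesses $w\in S_iZ$. Then $w\Vdash\mathit{Kh}_i\psi(\bar b)$, and every $u\Vdash K_i\psi(\bar b)$ lies in $Z$. Proposition 4.2 gives $w\in Z$. ∎

Thus every consistent set of sentences is satisfiable. Since that set may include any background theory, we obtain:

**Theorem 4.4.** *$\mathbb{QKH}$ is strongly complete for $\mathcal L_{Kh}$ over every background theory.*

### 4.2 Recursive goals

In the previous proof, one action was enough to achieve any goal. A recursive goal may force arbitrarily long executions, so we must now control infinite paths.

**Lemma 4.5.** *Let $\mathfrak B$ be countable and $\omega$-categorical. For every agent $i$, goals $X^0,X^1$ and argument tuples $\bar a^0,\bar a^1$, one of the following holds.*

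*(a) $\mathbb{QKH}_\mu$ proves $\neg(\rho\land S_iX^0(\bar x^0)\land\hat S_iX^1(\bar x^1))$ for some rigid $\rho$ true of $(\bar a^0,\bar a^1)$.*

*(b) Some model over $\mathfrak B$ has an $i$-class that is included in $[\![X^0(\bar a^0)]\!]$ and meets $[\![X^1(\bar a^1)]\!]$.*

*Proof.* By (F3), fix one defining formula for each orbit of tuples. We define a game between Builder and Refuter.

A *position* is a conflict $(j,Y^0,Y^1,\tau)$ in which $\tau$ is an orbit formula and each $Y^s$ is either $\mathsf{Top}$ or a goal from the system of $X^0$ or of $X^1$. There are finitely many positions. The initial position consists of $i$, $X^0$, $X^1$ and the orbit formula of $(\bar a^0,\bar a^1)$.

A *move* is a pair $(g,p')$ of a function $g:\{0,1\}\to\{0,1\}$ and a position. A set $U$ of moves is *allowed* at $p$ if there is a static model over $\mathfrak B$ in which

- $\mathit{start}(p)$ is true at some world, and
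- $\mathit{next}(m)$ is false at all worlds, for every move $m\notin U$.

At $p$, Builder picks an allowed set $U$. Refuter picks $(g,p')\in U$, and play continues at $p'$. A player who cannot move loses. Refuter wins an infinite play iff it has a bad trace. By (F4), one of the players has a finite-memory winning strategy.

**Claim 4.5.1.** *If Refuter wins, then (a) holds.*

*Proof of Claim 4.5.1.* Suppose that $U$ is not allowed at $p$. Then
$$\mathrm{Th}(\mathfrak B)\cup\{\mathit{start}(p)\}\cup\Big\{\neg\Diamond^d\bigvee_{m\notin U}\mathit{next}(m)\ \Big|\ d\in\mathbb N\Big\}$$
is $\mathbb{QS}5$-inconsistent. Otherwise (F1) would give it a countable connected static model. The rigid part of that model would be isomorphic to $\mathfrak B$, so $U$ would be allowed. Hence there are $t\in\mathrm{Th}(\mathfrak B)$ and $d$ with
$$\vdash t\land\mathit{start}(p)\to\Diamond^d\bigvee_{m\notin U}\mathit{next}(m).\tag{2}$$
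There are finitely many pairs $(p,U)$, and $\vdash\phi\to\Diamond\phi$. So one $t$ and one $d$ serve for all of them.

We build a loop graph from Refuter's strategy. Its nodes are the pairs $(p,q)$ of a position and a memory state that are reachable under the strategy. There is an edge $(p,q)\xrightarrow{g}(p',q')$ if the strategy answers some allowed set with $(g,p')$ and passes to memory state $q'$. Label $(p,q)$ by $p$, with $t$ conjoined to its rigid formula. Every infinite path is a suffix of a play won by Refuter, so it has a bad trace.

For a node $v=(p,q)$, let $U_v$ be the set of moves that occur on no edge out of $v$. This set is not allowed at $p$. If it were, Refuter's winning strategy would answer with a member of $U_v$, and that member would occur on an edge. So (2) applies to $U_v$. By AxRig, we can carry $t$ inside $\Diamond^d$, which gives the premise of LOOP for $v$. The conclusion of LOOP for the initial node is (a). ∎

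**Claim 4.5.2.** *If Builder wins, then (b) holds.*

*Proof of Claim 4.5.2.* We construct a tree of static models and connect them by actions.

**Step I: the nodes.** Each node $n$ carries a finite play that follows Builder's strategy and ends in a position $(i_n,X^0_n,X^1_n,\tau_n)$. It also carries tuples $(\bar a^0_n,\bar a^1_n)$ satisfying $\tau_n$. The root carries the initial position and the given tuples.

Let $U_n$ be Builder's next choice. Take a static model $\mathcal N_n$, on a fresh set of worlds, which shows that $U_n$ is allowed. The witnesses for $\mathit{start}$ lie in the orbit of $(\bar a^0_n,\bar a^1_n)$. After transporting the flexible predicates along an automorphism of $\mathfrak B$, we may therefore assume that some world $u_n$ satisfies
$$K_{i_n}\delta^0_{X^0_n}(\bar a^0_n)\land\delta^1_{X^1_n}(\bar a^1_n).\tag{3}$$
Define $D^0_n$ and $D^1_n$ from $u_n,\bar a^0_n,\bar a^1_n$ as in (1).

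**Step II: children and actions.** Let $j$ be an agent and $C$ a $j$-class of $\mathcal N_n$.

- An *offer* at $C$ is a triple $(s,Y,\bar b)$ such that $A^s_{j,Y}(\bar b)$ is true somewhere in $C$.
- A *threat* at $C$ is a triple $(s,Y,\bar b)$ such that $B^s_{j,Y}(\bar b)$ is true somewhere in $C$, or $Y=\mathsf{Top}$.

Take an offer $(s_0,Y^0,\bar b^0)$ and a threat $(s_1,Y^1,\bar b^1)$. Put $g(r)=s_r$ and $p'=(j,Y^0,Y^1,\tau')$, where $\tau'$ is the orbit formula of $(\bar b^0,\bar b^1)$. Then $\mathit{next}(g,p')$ is true in $C$, so $(g,p')\in U_n$. Give $n$ a child $n'$ that carries the play extended by $U_n$ and this move, together with the tuples $\bar b^0,\bar b^1$. Write $g_{n'}$ for $g$.

For each offer at $C$, give agent $j$ a new action. It leads from every world of $C$ to every world of $[u_{n'}]_j$, for each child $n'$ formed from that offer, and it has no other transitions. There is always a threat with goal $\mathsf{Top}$, so this action is available at $C$. No other actions of $j$ are available there. Let $\mathcal M$ be the union of all the $\mathcal N_n$ with these actions.

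**Step III: Verifier's strategy.** Put
$$F^s_n=\bigcup\{D^r_{n'}\mid n'\text{ is a child of }n\text{ and }g_{n'}(r)=s\}.$$
If $A^s_{j,Y}(\bar b)$ is true at a world of $\mathcal N_n$, then the action for the offer $(s,Y,\bar b)$ puts that world in $S_j(F^s_n)_{Y,\bar b}$. If $B^s_{j,Y}(\bar b)$ is true at a world, then every available action has an outcome formed from the threat $(s,Y,\bar b)$. So that world is in $\hat S_j(F^s_n)_{Y,\bar b}$.

By (3) and the positivity of step atoms, $F^s_n$ supports every member of $D^s_n$. This remains true after discarding the obligations for goals of other systems.

Verifier keeps a record $(n,s)$ such that the current obligation lies in $D^s_n$, and plays this supporting set. Falsifier's choice lies in some $D^r_{n'}$ with $g_{n'}(r)=s$, and she updates her record to $(n',r)$. She is never stuck.

An infinite play determines a branch of the tree and a trace on it with the same sequence of goals. The branch is a play won by Builder, so this sequence is not bad. Thus Verifier wins from all members of $D^0_n$ and $D^1_n$. At the root, this is (b). ∎

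The two claims prove the lemma. ∎

**Theorem 4.6.** *If every completion of $T$ is $\omega$-categorical, then $\mathbb{QKH}_\mu$ is strongly complete for $\mathcal L_\mu$ over $T$.*

*Proof.* Let $\Gamma\supseteq T$ be a consistent set of sentences, and regard each $S_iX$ as a flexible predicate. By (F1) and necessitation, there is a countable static model $\mathcal N$ in which $\Gamma$ holds at some world and all theorems hold at all worlds. Its rigid part $\mathfrak B$ satisfies $T$, so it is $\omega$-categorical. By AxStepK, each atom $S_iX(\bar a)$ has a constant truth value on each $i$-class.

Let $C$ be an $i$-class at which $S_iX(\bar a)$ and $\hat S_iY(\bar b)$ hold in $\mathcal N$. Since all theorems hold at $C$, alternative (a) of Lemma 4.5 fails. So (b) provides a model with a distinguished $i$-class. Add a disjoint copy of this model, for every such choice of $i,C,X,\bar a,Y,\bar b$.

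For each $S_iX(\bar a)$ that holds at $C$, give $i$ one new action. It leads from all worlds of $C$ to all worlds of the distinguished classes obtained as $Y$ and $\bar b$ vary. By AxTop, this action is available at $C$. No transition or epistemic link leaves a copy, so Verifier's winning strategies in the copies remain winning.

We check that, at the worlds of $\mathcal N$, each step atom receives the value it had in $\mathcal N$.

- If $S_iX(\bar a)$ held at $C$, then all outcomes of its action are included in $[\![X(\bar a)]\!]$. So the atom is true.
- If $S_iX(\bar a)$ failed at $C$, then $\hat S_i\overline X(\bar a)$ held. So every action available at $C$ has an outcome that meets $[\![\overline X(\bar a)]\!]$. By (G1), the atom is false.

By induction, all $\mathcal L_\mu$-formulas keep their values at these worlds. Hence $\Gamma$ is satisfiable. ∎

### 4.3 Where completeness fails

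We now show that any failure of $\omega$-categoricity allows $\mathcal L_U$ to define the natural numbers. One agent suffices, so we drop the index. Let $<$ be a flexible binary predicate, and let $\mathit{lin}$ say that it is a strict linear order without a last element.

**Proposition 4.7.** *Let $T$ be complete and not $\omega$-categorical. There is an $\mathcal L_U$-sentence $\mathit{std}$ that is satisfiable in a $T$-model, and such that $<$ has order type $\omega$ at every world of a $T$-model where $\mathit{std}$ holds.*

*Proof.* All models of $T$ are infinite. By (F3), $T$ has infinitely many $n$-types for some $n$. Let $\psi_0,\psi_1,\dots$ be a recursive list of the rigid formulas in $n$ free variables.

In this proof $u,v,u'$ range over $2n$-tuples of objects. For $u=(\bar x,\bar z)$, let $h(u)$ be the least $m$ such that $\bar x$ and $\bar z$ disagree on $\psi_m$. If there is none, let $h(u)=\infty$. The conditions $h(u)=m$ and $h(u)\ge m$ are rigid formulas computable from $m$.

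Since $T$ is complete, the set $H$ of finite values of $h$ is the same in all its models. This set is infinite. If it were bounded by $m$, no model of $T$ would realize more than $2^{m+1}$ $n$-types, whereas any finitely many types can be realized in one model. List $H$ as $m_0<m_1<\cdots$.

Take flexible predicates $\mathit{Step}$ and $\mathit{Bd}$. Let $\Theta$ contain, for each $m$, the statement that there are at least $m$ objects and the universal closures of
$$\mathit{Step}(u,v)\land h(u')=m\land h(u)>m\;\to\;h(v)\ge m,\tag{4}$$
$$\mathit{Bd}(y,u)\land h(u)=m\;\to\;\exists^{\le m}z\,(z<y).\tag{5}$$
Let $\kappa$ be given by (F5), with its additional predicates flexible. With one more flexible predicate $P$, define
$$\begin{aligned}
\mathit{reg}(u)&=K\,\forall v\,(P(v)\leftrightarrow v=u),\\
\mathit{end}&=\exists u\,(\mathit{reg}(u)\land h(u)=m_0),\\
\mathit{inv}&=\kappa\land\exists u\,\exists v\,\Big(\mathit{reg}(u)\land\mathit{Step}(u,v)\land\neg\mathit{Kh}\big(\mathit{reg}(u),\,\neg\mathit{reg}(u)\land\neg\mathit{reg}(v)\big)\Big),\\
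\mathit{std}&=\kappa\land\mathit{lin}\land\forall y\,\exists u\,\Big(\mathit{Bd}(y,u)\land\mathit{Kh}\big(\mathit{reg}(u)\land\mathit{Kh}(\mathit{inv},\mathit{end})\big)\Big).
\end{aligned}$$
The formula $\mathit{reg}(u)$ says that a register is known to hold $u$. It is constant on each class, and true there of at most one $u$. The formula $\mathit{inv}$ says that the agent cannot leave the value $u$ without risking the value $v$.

**Claim 4.7.1.** *If $\mathit{reg}(u)\land\mathit{Kh}(\mathit{inv},\mathit{end})$ holds at a class of a $T$-model, then $h(u)$ is finite.*

*Proof of Claim 4.7.1.* Otherwise, choose a counterexample $C,u$ such that $C$ enters the fixed point for $\mathit{Kh}(\mathit{inv},\mathit{end})$ at the least possible stage. Since $h(u)=\infty$, the formula $\mathit{end}$ fails at $C$. So $\mathit{inv}$ holds throughout $C$, and some available action has only outcomes that enter earlier.

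Take the tuple $v$ supplied by $\mathit{inv}$ at a world of $C$. By (4), $h(v)\ge m$ for every $m\in H$, so $h(v)=\infty$. By minimality, no outcome of the action satisfies $\mathit{reg}(u)$ or $\mathit{reg}(v)$. Then $\mathit{Kh}(\mathit{reg}(u),\neg\mathit{reg}(u)\land\neg\mathit{reg}(v))$ holds at $C$, contrary to $\mathit{inv}$. ∎

Suppose that $\mathit{std}$ holds at a world. For each $y$, the witness $u$ satisfies the hypothesis of the claim at a leaf of a witnessing strategy. So $h(u)$ is finite, and by (5), $y$ has finitely many predecessors. Hence $<$ has order type $\omega$.

It remains to satisfy $\mathit{std}$. Take a countable $\mathfrak B\models T$, an order $<$ of type $\omega$ on its domain, and tuples $u_k$ with $h(u_k)=m_k$. Put
$$\mathit{Step}=\{(u_{k+1},u_k)\mid k\in\mathbb N\},\qquad\mathit{Bd}=\{(y,u_k)\mid y\text{ has exactly }k\text{ predecessors}\}.$$
Then (4) holds because $H$ has no element strictly between $m_k$ and $m_{k+1}$, and (5) holds because $k\le m_k$. Expand this structure to satisfy $\kappa$.

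Use this interpretation at worlds $w,w_0,w_1,\dots$, with identity as the epistemic relation. Let $P$ be $\{u_k\}$ at $w_k$ and empty at $w$. One action leads from each $w_{k+1}$ to $w_k$. For each $k$, a separate action leads from $w$ to $w_k$.

The formula $\mathit{end}$ holds at $w_0$. The formula $\mathit{inv}$ holds at $w_{k+1}$, with witnesses $u_{k+1}$ and $u_k$. Indeed, the goal of its negated $\mathit{Kh}$-formula fails at $w_{k+1}$, and the only available action leads to $w_k$, where both that goal and its constraint fail. So $\mathit{Kh}(\mathit{inv},\mathit{end})$ holds at every $w_k$, and $\mathit{std}$ holds at $w$. ∎

**Theorem 4.8.** *If $T$ is complete and not $\omega$-categorical, then $\mathcal L_U$ is not compact over $T$, and validity of $\mathcal L_U$-sentences in $T$-models is $\Pi^1_1$-hard.*

*Proof.* Flexible predicates that do not occur in $\mathit{std}$ can be interpreted freely. With a new predicate $Q$, the set
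$$\{\mathit{std},\ \exists y\,Q(y)\}\cup\{\forall y\,(Q(y)\to\exists^{\ge m}z\,(z<y))\mid m\in\mathbb N\}$$
has no $T$-model, although each finite subset has one.

Let $\mathit{arith}$ say that two new ternary predicates are graphs of functions obeying the recursion equations for addition and multiplication along $<$. Let $\alpha$ be an arithmetical sentence with an extra predicate $Z$, written in this vocabulary. Then $\exists Z\,\alpha$ is true in $\mathbb N$ iff $\mathit{std}\land\mathit{arith}\land\alpha$ has a $T$-model. So satisfiability is $\Sigma^1_1$-hard. ∎

**Theorem 4.9 (Dichotomy).** *For every background theory $T$ in a finite rigid vocabulary, the following are equivalent.*

1. *Every completion of $T$ is $\omega$-categorical.*
2. *$\mathbb{QKH}_\mu$ is strongly complete over $T$.*
3. *$\mathcal L_\mu$ is compact over $T$.*
4. *$\mathcal L_U$ is compact over $T$.*

*If $T$ is complete and decidable, then validity in $T$-models, for either language, is recursively enumerable when $T$ is $\omega$-categorical and $\Pi^1_1$-hard otherwise.*

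*Proof.* Theorem 4.6 gives $1\Rightarrow2$. Soundness and the finiteness of derivations give $2\Rightarrow3$. The translation in Section 2 gives $3\Rightarrow4$. If some completion $T'$ is not $\omega$-categorical, add $T'$ to the set of sentences in Theorem 4.8 to refute 4. The last assertion follows from 2, the effectiveness of the translation, and Theorem 4.8. ∎

Suppose that all rigid predicates other than equality are unary. A countable $R$-structure is then determined by the sizes of finitely many Boolean cells, so condition 1 holds for the empty theory. In this case $\mathbb{QKH}_\mu$ is strongly complete over all models. The theory of $(\mathbb Q,<)$ is also on the positive side. The theory of $(\mathbb Z,<)$ is on the negative side, although it too is decidable.

Finally, we consider the number of outcomes. In the propositional logic of Fervari et al., requiring it to be finite does not change the validities, because of the small model property. With quantifiers it does.

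**Proposition 4.10.** *Over models in which every action has finitely many outcomes at every class, validity of $\mathcal L_{Kh}$-sentences is $\Pi^1_1$-hard, even if equality is the only rigid predicate.*

*Proof.* Define $\mathit{reg}(z)$ as before with $P$ unary, and consider
$$\mathit{lin}\land\forall y\,\Big(\mathit{Kh}\,Q(y)\land\forall z\,\big(z<y\to\neg\mathit{Kh}(Q(y)\land\neg\mathit{reg}(z))\big)\Big).$$
Suppose that this sentence holds. By König's lemma, a strategy witnessing $\mathit{Kh}\,Q(y)$ has finitely many leaves. For each $z<y$, one of them satisfies $\mathit{reg}(z)$, since otherwise the same strategy would witness $\mathit{Kh}(Q(y)\land\neg\mathit{reg}(z))$. So $y$ has finitely many predecessors, and $<$ has order type $\omega$.

To satisfy the sentence, use the domain $\mathbb N$ with its usual order, and identity as the epistemic relation. Take a world $w$ where $Q$ is empty. For $z\le y$, take a world $w_{y,z}$ where $Q=\{y\}$ and $P=\{z\}$. For each $y$, one action leads from $w$ to all the $w_{y,z}$. The sentence holds at $w$, and the reduction in Theorem 4.8 applies. ∎

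## 5 Conclusion

Under the strategy semantics, plain knowing how has a complete first-order logic over any rigid background. Recursive goals can be added without losing strong completeness exactly when every completion of the background has finitely many types of each length. Otherwise, intermediate constraints already suffice to define the natural numbers over one of the completions.

In the models built in Sections 4.1 and 4.2, each action of $i$ that reaches a world also reaches its whole $i$-class. Both completeness theorems therefore remain true if each agent is required to have perfect recall for her own actions, in the sense of Li and Wang [2021].

Several questions are left open. LOOP has a global side condition, and we have not shown that the usual fixed-point induction rule could replace it. On the negative side of the dichotomy, we have only a lower bound on complexity. Our agents also act one at a time. For coalitions acting concurrently, an outcome may have to serve more than two goals, and it would be useful to know which such logics admit the same dichotomy.
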